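\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Hidden Markov Models from Quantum Samples\\ in Subexponential Time}
\author{Claude}
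\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov models are a standard example of distributions that appear hard to learn from samples: two hidden states already encode Learning Parity with Noise.
We show that every hidden Markov model with polynomially many states can be learned in subexponential time from quantum samples.
Let $\mu$ be the law of $n$ bits emitted by an arbitrary $k$-state model.
From copies of $\sum_x\sqrt{\mu(x)}\ket{x}$, our quantum algorithm outputs a classical generator and evaluator with error $\eps$ in time $(nk/\eps)^{2^{O(\sqrt{\log n})}}$.
This is $2^{n^{o(1)}}$ when $k$ and $1/\eps$ are polynomial in $n$.
The learner is improper, makes no conditional queries, and needs no mixing, stationarity or observability assumption.
If the density of $\mu$ relative to the uniform distribution has a polynomially bounded eighth moment, the time becomes polynomial.
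We give two applications with the same subexponential running time.
Halfspaces and width-$k$ ordered branching programs are $1$-agnostically learnable from mixture-of-superpositions examples under an unknown hidden Markov input marginal.
Moreover, a classical client who knows the entropy of $\mu$ to within $\eps^2$ can delegate the learning of $\mu$ to an untrusted quantum server, using one classical message and polynomially many classical samples.
\end{abstract}

\section{Introduction}

Quantum data is worth delegating to a server only if it solves problems that the client's own data cannot.
Caro, Hinsche, Ioannou, Nietner and Sweke \cite{CHINS} exhibited such problems, and showed how a classical client can check the solution under a promise on the data.
Their examples are noisy parities and Fourier-sparse functions.
Like most known advantages from quantum examples, they rely on a known input distribution and on a basis in which the target is sparse.
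Among the questions they raise are whether other model classes can be learned, what ordinary superposition examples can do when labels are random, and whether \emph{distribution learning} can be delegated.

Hidden Markov models (HMMs) are a natural test for all three questions.
They are the basic latent-variable model for sequences, and they describe everything that a sampler with small memory can print.
Their classical hardness comes from noisy parities \cite{KMRRSS,MR}, which quantum examples are known to defeat.
But a noisy parity is a very special HMM.
A general one can live on an exponentially small and unknown part of the cube, and need not be sparse in any known basis.
Its one useful property is that its \emph{probabilities} form a low-rank matrix across each cut.
A quantum sample contains the square roots of these probabilities, and taking square roots does not preserve rank.

We show that quantum samples nevertheless suffice to learn every HMM with polynomially many states in time $2^{n^{o(1)}}$.
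To our knowledge, this is the first such bound for unrestricted HMMs from passively obtained data of either kind, classical or quantum.
From classical samples, the best known time is $2^{O(n/\log n)}$ even for noisy parities \cite{BKW}.
The method also removes the uniform-marginal assumption from agnostic quantum learning, at the same subexponential cost, and its output can be classically verified under a promise on the entropy.

\subsection{Framework}

\paragraph{Hidden Markov models:}
A \emph{$k$-state HMM} starts in a fixed state $Z_0\in[k]$.
For $i=1,\dots,n$ it draws $(X_i,Z_i)\in\{0,1\}\times[k]$ from a distribution that depends only on $i$ and $Z_{i-1}$.
We identify the HMM with the law $\mu$ of $X=(X_1,\dots,X_n)$.
The transition probabilities are arbitrary and may vary with $i$.
An alphabet of size $q$ can be encoded in binary at the price of a factor $O(q)$ in $k$.

\paragraph{Learning distributions from quantum data:}
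A \emph{quantum sample} of $\mu$ \cite{AT} is a copy of
\[
\ket{\psi_\mu}=\sum_{x\in\{0,1\}^n}\sqrt{\mu(x)}\,\ket{x}.
\]
It contains no record of the hidden states.
For a distribution over labeled inputs, this is the usual superposition example \cite{BJ}.
The learner is given $n$, $k$ and $\eps\le 1/2$.
It \emph{learns $\mu$ to error $\eps$} if it outputs two classical circuits: an evaluator of a function $\nu\ge0$ with $\norm{\nu-\mu}_1\le\eps$, and a generator whose output is within total variation distance $\eps$ of $\mu$.
The output need not be an HMM.

\paragraph{Verification:}
As in \cite{GRSY,CHINS}, a classical verifier with classical samples talks to a prover with quantum data.
With the honest prover, the verifier should output a good hypothesis with probability at least $1-\delta$.
With any prover, even an unbounded one, it should output a bad hypothesis with probability at most $\delta$.

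\subsection{Overview of the Main Results}

Throughout, $n,k\ge2$ and
\[
\mathsf T(n,k,\eps)=(nk/\eps)^{2^{O(\sqrt{\log n})}}.
\]
All algorithms succeed with probability at least $1-\delta$, and we suppress factors $\poly(\log(1/\delta))$.
Running time also bounds the number of copies and the size of the hypothesis.

\begin{theorem}[Learning HMMs]\label{thm:main}
There is a quantum algorithm that learns every $k$-state HMM on $n$ bits to error $\eps$ from quantum samples in time $\mathsf T(n,k,\eps)$.
It measures one copy at a time.
\end{theorem}

For constant $\eps$, a sampler with $s\ge\log n$ bits of memory is thus learned in time $2^{s\cdot n^{o(1)}}$.
For $s\le n$ the exponent is optimal up to the factor $n^{o(1)}$, since such samplers can produce any distribution on $s$ bits.
We do not obtain polynomial time for all HMMs.
We do obtain it when $\mu$ is not too concentrated.

\begin{theorem}[Polynomial time under a moment bound]\label{thm:poly}
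Suppose the vector $(\mu(x))_x$ is a matrix product state of bond dimension at most $k$, as it is for every $k$-state HMM.
Suppose also that $2^{-n}\sum_x(2^n\mu(x))^8\le A$ for a known $A$.
Then $\mu$ can be learned to error $\eps$ from quantum samples in time $\poly(n,k,A,1/\eps)$.
\end{theorem}

The moment bound holds with $A=2^8$ for every labeled distribution with uniform inputs.
In particular, ordinary superposition examples suffice for the honest prover on the distributional promise class of \cite{CHINS} (Corollary~\ref{cor:promise}).

Our next result allows arbitrary labels.
It uses the mixture-of-superpositions examples of \cite{CHINS}, which we recall in Section~\ref{sec:agnostic}.

\begin{theorem}[Agnostic learning under an unknown HMM marginal]\label{thm:agnostic}
Let $\mathcal D$ be a distribution on $\{0,1\}^n\times\{0,1\}$ whose input marginal is an unknown $k$-state HMM.
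Let $\mathcal B$ consist of all halfspaces and all width-$k$ branching programs that read $x_1,\dots,x_n$ once, in this order.
From mixture-of-superpositions examples one can find, in time $\mathsf T(n,k,\eps)$, a classical circuit with error at most $\mathrm{opt}_{\mathcal D}(\mathcal B)+\eps$.
\end{theorem}

Finally, the distribution learner can be delegated.
Entropy (in nats) takes the role that total Fourier weight has in \cite{CHINS}.

\begin{theorem}[Classical verification under an entropy promise]\label{thm:verify}
Suppose that $\mu$ is a $k$-state HMM whose entropy lies in a known interval of length at most $\eps^2$.
Then learning $\mu$ to total variation distance $\eps$ is verifiable with a single classical message from a prover with quantum samples.
The verifier is classical and uses $\poly(n,1/\eps)$ classical samples.
Both parties run in time $\mathsf T(n,k,\eps)$, and in time $\poly(n,k,A,1/\eps)$ under the moment bound of Theorem~\ref{thm:poly}.
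\end{theorem}

A noisy parity with known noise rate is a two-state HMM with known entropy and density at most $2$.
An evaluator for it reveals the parity \cite{KMRRSS}.
So matching any of these running times from classical samples alone would solve Learning Parity with Noise (LPN) in time $2^{n^{o(1)}}$, or in polynomial time in the case of Theorem~\ref{thm:poly}.

\subsection{Related Work}

\paragraph{Learning HMMs:}
Spectral methods learn HMMs from samples under non-degeneracy conditions \cite{MR,HKZ}.
Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ} avoid the parity obstruction by letting the learner choose a prefix and query the conditional law of its continuation.
Liu and Moitra \cite{LM} learn all low-rank distributions in polynomial time from such conditional samples.
Their running time is better than ours and their class is larger, but their learner actively chooses what to condition on.
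Ours receives copies of one fixed state.

\paragraph{Tomography of matrix product states:}
Matrix product states (MPS) are learnable in polynomial time \cite{Cramer}, and Bakshi et al.\ \cite{Bakshi} gave an improper agnostic version.
See \cite{CC} for proper learning, and \cite{ADGO,AD} for boosting and for states of bounded extent.
Applied directly to $\ket{\psi_\mu}$, MPS tomography takes time $(n/\eps)^{O(k)}$, as one sees by rounding the posterior of the hidden state to a net.
This is better than Theorem~\ref{thm:main} for small $k$, but gives nothing for $k\ge n$.
Appendix~\ref{app:barrier} shows that a subexponential bound on the bond dimension would imply a circuit lower bound for which we know no proof.
Our algorithm needs no such bound.

\paragraph{Quantum distribution learning and verification:}
Earlier separations in distribution learning use cryptographic constructions \cite{SSHE} or oracles \cite{Chen}.
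Verification of learning was introduced in \cite{GRSY} and extended to quantum provers in \cite{CHINS}.
Its limits are studied in \cite{MS,CEHINS}.

\paragraph{Borrowed ideas:}
Section~\ref{sec:capture} adapts the subspace-pruning idea of \cite{Cramer,Bakshi} to a tree, as in the hierarchical singular value decomposition \cite{Gra}, and uses an energy increment in the style of \cite{FK}.
Our mixture updates resemble greedy density estimation \cite{LB}.
Testing a monotone function of a linear model against the model itself is familiar from \cite{KS}.
Section~\ref{sec:agnostic} uses the agnostic boosting scheme of \cite{Fel,KK}.

\subsection{Techniques and Proof Overview}

\paragraph{Testing the square root against powers:}
Let $\nu$ be our current guess for $\mu$, and let $d$ be an integer.
The vector $t=\mu^d/\nu^{d-1/2}$ is a low-rank function times a function that we know.
Its inner product with the quantum sample is $\sum_x\mu^{d+1/2}/\nu^{d-1/2}$, which is large when $\nu$ underestimates $\mu$.
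We do not know $t$.
Still, we can find a small explicit subspace onto which the data can be compressed while nearly preserving its inner product with \emph{every} vector of this form and of bounded norm.
We then mix the diagonal of the compressed state into $\nu$.
This lowers $\sum_x\mu^d/\nu^{d-1}$, unless that sum is already small.

\paragraph{From short intervals to long ones:}
The cost of this step depends on $\norm t$, so it needs a reasonable first guess.
We get one by multiplying guesses for shorter intervals.
On a proper subinterval the data is a mixed state, and we do not try to learn the marginal.
Bounded memory guarantees that, once rare hidden states are discarded, a polynomial fraction of each amplitude stays coherent.
This is enough to reset the quality of the guess to a fixed polynomial, however poor it was before.
On the whole string the state is pure, and the same procedure converges to $\mu$.

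\paragraph{The exponent:}
Resetting the $d$-th moment of $\mu/\nu$ requires a bound on the $4d$-th moment.
We therefore reset only once every $\sqrt{\log n}$ levels of the binary tree of intervals.
Then both the largest degree and the number of blocks joined between resets are $2^{O(\sqrt{\log n})}$.

\subsection{Directions for Future Work}

The main open question is whether Theorem~\ref{thm:main} holds with polynomial time.
A reset that preserved the order of the moment would already give quasi-polynomial time.
It would also be interesting to handle generators with quantum memory, since Lemma~\ref{lem:hmm} uses that transition weights are non-negative.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes the computational tools.
Section~\ref{sec:capture} constructs the compressing subspaces, and Section~\ref{sec:reweight} uses them to improve a guess.
Section~\ref{sec:hmm} proves Theorems~\ref{thm:main} and~\ref{thm:poly}.
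Sections~\ref{sec:agnostic} and~\ref{sec:verify} prove Theorems~\ref{thm:agnostic} and~\ref{thm:verify}.

\section{Notation and Preliminaries}\label{sec:prelim}

A real function on $\{0,1\}^J$ is viewed as a vector on the qubits in $J$.
The norm $\norm\cdot$ and the inner product are Euclidean, without normalization.
Products, quotients and powers of functions are pointwise, and a function also acts as a diagonal operator.
We write $\sum f$ for $\sum_x f(x)$.
For $\sigma\succeq0$, the seminorm $|v|_\sigma$ is $\ip{v}{\sigma v}^{1/2}$.
When $n$ is a power of two, the dyadic intervals of $[n]$ form a binary tree, and $J_0,J_1$ denote the children of a node $J$.

\subsection{Explicit Vectors and Accessible States}

\begin{definition}
A real linear map $K$ is \emph{implementable} if we hold a quantum circuit whose block with all ancillas in $\ket0$ equals $K$.
A vector $e$ is \emph{explicit} if the map $1\mapsto e$ is implementable and we hold a classical program for $x\mapsto e(x)$.
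An operator $\sigma$ on $J$ is \emph{accessible} if it is a partial trace of $K\rho K^\top$, where $\rho$ is the (real) data state and $K$ is implementable.
\end{definition}

An accessible $\sigma$ satisfies $\sigma\succeq0$ and $\tr\sigma\le1$.
We use the following standard facts about block encodings \cite{GSLW}.
\begin{itemize}
\item[(B1)] Implementable maps are closed under products, transposes, tensor products and signed convex combinations, and circuit sizes essentially add. Multiplication by a classically computed function with values in $[-1,1]$ is implementable.
\item[(B2)] If $K$ is implementable, $\gamma\ge1$ and $\gamma\norm K\le1/2$, then $\gamma K$ is implementable with $\tilde O(\gamma)$ uses of $K$.
\item[(B3)] If $K$ is implementable and symmetric with spectrum in $[1/\gamma,1]$, then $K^{-1}/(2\gamma)$ is implementable with $\tilde O(\gamma)$ uses of $K$.
\end{itemize}
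For explicit $e,e'$ and accessible $\sigma$, Hadamard tests estimate $\ip{e}{e'}$ and $\ip{e}{\sigma e'}$ to error $\kappa$ with $O(\kappa^{-2})$ repetitions.
Each repetition uses at most one copy of $\rho$.
We amplify all estimates, take a union bound, and assume from now on that they are accurate.

\paragraph{Precision:}
Facts (B1)--(B3) hold up to error $2^{-\mathsf p}$ at overhead $\poly(\mathsf p)$.
An error $\eta$ in a block encoding that is used $T$ times causes error $O(T\sqrt\eta)$ \cite{GSLW}.
We nest these constructions to depth $O(\log n)$, and to constant depth in Theorem~\ref{thm:poly}.
So some $\mathsf p$ polynomial in $n$ and in the logarithm of the running time makes these errors negligible against our estimation accuracies.
The overhead fits within the stated bounds, and we do not track it further.

\subsection{Soft Projections}

A \emph{list} is a matrix $E$ whose $m$ columns are explicit vectors of norm at most $1/2$.
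Define
\[
R_E=(\Id+EE^\top)^{-1},\qquad P_E=\Id-R_E=EE^\top R_E.
\]

\begin{lemma}\label{lem:soft}
Let $E$ be a list and let $\sigma$ be accessible.
\begin{itemize}
\item[(i)] We have $0\preceq R_E,P_E\preceq\Id$ and $\norm{E^\top R_E}\le1$. The map $R_E/2$ is implementable with $\poly(m)$ uses of the columns.
\item[(ii)] Appending a column $e$ lowers $\tr(R_E\sigma)\in[0,1]$ by at least $|R_Ee|_\sigma^2/2$.
\item[(iii)] For $\xi\in(0,1]$, $\poly(m/\xi)$ Hadamard tests yield a matrix $\hat C\succeq0$ such that $\Sigma=E\hat CE^\top$ satisfies $\Sigma\succeq P_E\sigma P_E$ and $\tr\Sigma\le1+\xi/4$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequalities in (i) follow from the singular value decomposition of $E$.
For implementability, apply (B3) to the convex combination $(\Id+EE^\top)/(m+1)$.
By the Sherman--Morrison formula, the decrease in (ii) equals $|R_Ee|_\sigma^2/(1+\ip{e}{R_Ee})$.
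For (iii), note that $P_E\sigma P_E=ECE^\top$ with $C=E^\top R_E\sigma R_EE$.
Estimate $C$ by a symmetric matrix to operator-norm error $\xi/(2m)$, and add $\xi/(2m)$ times the identity.
Then $0\preceq\hat C-C\preceq(\xi/m)\Id$, and $\tr(E^\top E)\le m/4$.
\end{proof}

\section{Capturing Structured Tests}\label{sec:capture}

\begin{definition}
A list $E$ \emph{$\tau$-captures} a set of vectors $\cT$ with respect to $\sigma$ if $|R_Et|_\sigma\le\tau$ for all $t\in\cT$.
\end{definition}

We use this property as follows.
If $yy^\top\preceq\sigma$ and $t\in\cT$, then
\begin{equation}\label{eq:use}
|\ip{t}{y}-\ip{t}{P_Ey}|=|\ip{R_Et}{y}|\le|R_Et|_\sigma\le\tau.
\end{equation}

\begin{definition}
Let $S\ge2$.
An \emph{$S$-bounded hierarchy} below a node $I$ assigns a set $\cT_J$ of vectors of norm at most $S$ to every node $J\subseteq I$.
It also assigns a classically computed \emph{multiplier} $b_J:\{0,1\}^J\to[0,1]$ to every internal node, such that each $t\in\cT_J$ can be written as
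\begin{equation}\label{eq:hier}
t=b_J\sum_j c_j\,t_{0,j}\otimes t_{1,j},\qquad t_{i,j}\in\cT_{J_i},\qquad\sum_j|c_j|\le S.
\end{equation}
\end{definition}

The algorithm knows $S$ and the multipliers, but not the sets $\cT_J$.
The multipliers are arbitrary, so the tests need not have small rank across any cut.

\begin{proposition}\label{prop:capture}
Given an $S$-bounded hierarchy below $I$, an accessible $\sigma$ on $I$ and $\tau\in(0,1)$, one can find a list that $\tau$-captures $\cT_I$ with respect to $\sigma$.
The algorithm uses $(nS/\tau)^{O(\log^2n)}$ copies and creates at most that many vectors.
Its running time is polynomial in this number and in the sizes of the circuits for $\sigma$ and the multipliers.
\end{proposition}

\begin{proof}
We recurse on the tree.
At a leaf, take $\lceil4S/\tau\rceil$ copies of each of $\ket0/2$ and $\ket1/2$, so that $\norm{R_E}\le\tau/S$.
At an internal node $J$, put
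\[
\tau'=\frac{\tau}{8S^2},\qquad\kappa=\frac{\tau^2}{256S^6}.
\]
Start with the empty list $E$ and repeat the following steps, writing $R=R_E$ and $b=b_J$.
\begin{enumerate}
\item Let $\sigma'=bR\sigma Rb/4$, and let $\sigma_0,\sigma_1$ be its reduced operators on $J_0,J_1$. These are accessible. Recursively find lists $E_i$ that $\tau'$-capture $\cT_{J_i}$ with respect to $\sigma_i$.
\item Let $D=b\,(E_0\otimes E_1)$. Estimate $G=D^\top D$ and $Q=D^\top R\sigma RD$ by symmetric matrices $\hat G$ and $\hat Q$, to operator-norm error $\kappa$.
\item Maximize $\ip{\gamma}{\hat Q\gamma}$ subject to $\ip{\gamma}{(\hat G+2\cdot\Id)\gamma}\le1/4$. This is an eigenvalue problem. If the maximum is at most $3\kappa$, return $E$. Otherwise append $e=D\gamma$ to $E$.
\end{enumerate}

\emph{Termination.}
Since $\hat G+2\cdot\Id\succeq G+\Id$, a feasible $\gamma$ satisfies $\norm{D\gamma}^2+\norm\gamma^2\le1/4$.
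So $\norm e\le1/2$, and $e$ is explicit by (B1) and (B2).
Moreover $|Re|_\sigma^2\ge3\kappa-\kappa/4\ge2\kappa$.
By Lemma~\ref{lem:soft}(ii), at most $1/\kappa$ vectors are appended.

\emph{Correctness.}
Suppose that $|Rt|_\sigma>\tau$ for some $t\in\cT_J$.
We show that Step 3 does not return.
Write $t$ as in \eqref{eq:hier}, and set
\[
\tilde t=b\sum_jc_j\,P_{E_0}t_{0,j}\otimes P_{E_1}t_{1,j}.
\]
For any vectors $v_0,v_1$, the quantity $|v_0\otimes v_1|_{\sigma'}$ is at most $|v_0|_{\sigma_0}\norm{v_1}$ and at most $\norm{v_0}\,|v_1|_{\sigma_1}$.
Apply this to the identity
\[
t_0\otimes t_1-P_{E_0}t_0\otimes P_{E_1}t_1=R_{E_0}t_0\otimes t_1+P_{E_0}t_0\otimes R_{E_1}t_1.
\]
Since $|Rbv|_\sigma=2|v|_{\sigma'}$, we get $|R(t-\tilde t)|_\sigma\le2\cdot S\cdot2S\tau'=\tau/2$.
Hence $|R\tilde t|_\sigma>\tau/2$.

By Lemma~\ref{lem:soft}(i), $\norm{\tilde t}\le S^3$ and $\tilde t=D\gamma_0$ for some $\gamma_0$ with $\norm{\gamma_0}\le S^3$.
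As $\hat G+2\cdot\Id\preceq G+3\cdot\Id$, the vector $\gamma_0/(4S^3)$ is feasible.
Its value under $Q$ exceeds $\tau^2/(64S^6)=4\kappa$, so its value under $\hat Q$ exceeds $3\kappa$.

\emph{Cost.}
The accuracy parameter shrinks by the factor $8S^2$ per level, independently of the list lengths.
So all list lengths and all values of $1/\kappa$ are at most $M=(nS/\tau)^{O(\log n)}$.
Each call makes $O(M)$ recursive calls.
The circuit for a vector at $J$ uses the circuits for vectors at the children, and for $b_J$, at most $\poly(M)$ times.
The tree has depth at most $\log_2n$.
Hence the number of calls and the blow-up in circuit size are both $M^{O(\log n)}$.
\end{proof}

With only one multiplier, the recursion can be replaced by agnostic MPS tomography.
We use the following result of Bakshi et al.\ \cite[Theorems 1.5 and B.2]{Bakshi}.
Given copies of any $n$-qubit state $\varrho$, one can output in time $\poly(n,r,1/\kappa)$ the description of a unit MPS $\varphi$ such that $\bra\varphi\varrho\ket\varphi$ is at least the maximum over unit MPS of bond dimension $r$, minus $\kappa$.

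\begin{proposition}\label{prop:mps}
Let $b:\{0,1\}^n\to[0,1]$ be classically computed, and let $\cT$ consist of all $bz$ with $z$ a real MPS of bond dimension $r$ and norm at most $S$.
Then $\cT$ can be $\tau$-captured with respect to any accessible $\sigma$ by a list of length $O(S^2/\tau^2)$.
The time is polynomial in $n,r,S,1/\tau$ and the circuit sizes for $b$ and $\sigma$.
\end{proposition}

\begin{proof}
Let $\kappa=\tau^2/(40S^2)$.
Given the current list, put $R=R_E$ and $\sigma'=bR\sigma Rb/4$.
We can prepare $\sigma'+(1-\tr\sigma')\Id/2^n$ by replacing failed runs with the maximally mixed state.
Apply the cited algorithm to this state with accuracy $2\kappa$.
The identity term contributes equally to all unit vectors.

If $|Rt|_\sigma>\tau$ for some $t\in\cT$, then some unit MPS of bond dimension $r$ has value above $10\kappa$ under $\sigma'$.
So the output has value above $8\kappa$.
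As $\sigma'$ is real, the real or the imaginary part $\varphi'$ of the output has $|\varphi'|_{\sigma'}^2>4\kappa$.
The vector $e=b\varphi'/2$ is explicit and has $|Re|_\sigma^2=|\varphi'|^2_{\sigma'}$.
Estimate this value to error $\kappa$ for both parts.
Append a vector whose estimate exceeds $3\kappa$, and stop if there is none.
By Lemma~\ref{lem:soft}(ii), at most $1/\kappa$ vectors are appended.
\end{proof}

\section{Improving a Reference Measure}\label{sec:reweight}

For $\lambda\ge0$ and $\nu>0$, each of total mass at most $1$, define
\[
\Phi_d(\lambda\|\nu)=\sum\frac{\lambda^d}{\nu^{d-1}},\qquad N_d(\lambda\|\nu)=\Phi_d(\lambda\|\nu)^{1/d}.
\]
Thus $N_d$ is the $L^d(\nu)$-norm of $\lambda/\nu$, and $\Phi_d^{1/(d-1)}$ is its $L^{d-1}(\lambda)$-norm.
Both are non-decreasing in $d$.

The next proposition is the core of the algorithm.
Its point is that the initial bound $A$ affects only the cost, and not the quality of the output.

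\begin{proposition}\label{prop:reweight}
Let $d\ge2$ be an integer, $\xi\in(0,1/8]$, $\beta\in(0,1]$ and $A\ge1$.
Let $\lambda\ge0$ be unknown and let $\nu_0>0$ be classically computed, both of mass at most $1$, with $\Phi_{4d}(\lambda\|\nu_0)\le A$.
Let $\sigma$ be accessible, and suppose that some vector $y$ satisfies
\[
yy^\top\preceq\sigma\qquad\text{and}\qquad y\ge\beta\sqrt\lambda\ \text{ pointwise}.
\]
Put $W=8A\xi^{-4d-4}$.
Suppose that, for any classically computed $w$ with values in $[\xi,W]$, we can $\xi$-capture the vector $t_w=\lambda^d/(w\nu_0)^{d-1/2}$ with respect to $\sigma$.
Then $\poly(W)$ such calls, each followed by one use of Lemma~\ref{lem:soft}(iii), yield a classically computed $w$ with values in $[\xi,W]$ such that
\[
\sum w\nu_0\le1,\qquad\Phi_d(\lambda\|w\nu_0)\le\Gamma^{d-1}+\xi,\qquad\text{where }\Gamma=\frac{(1+4\xi)^2}{\beta^2}.
\]
\end{proposition}

\begin{proof}
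Let $B=d^2W^2A\,\xi^{-d-1}$ and $\eta=\xi/B$.
Start with $w=1$, and repeat the following steps $\lceil2AB/\xi^2\rceil$ times.
\begin{enumerate}
\item Capture $t_w$ by a list $E$. Compute $\Sigma$ by Lemma~\ref{lem:soft}(iii), and let $s(x)=\Sigma(x,x)$.
\item Let $r$ be a finite-precision function with $0\le r-\min(s/\nu_0,W)\le\xi/2$. Put $q=\xi+(1-2\xi)r$.
\item Replace $w$ by $(1-\eta)w+\eta q$.
\end{enumerate}
We have $\xi\le q\le W$ and $\sum q\nu_0\le\xi+(1-2\xi)(1+\xi)\le1$.
So $w$ always has values in $[\xi,W]$, and $\sum w\nu_0\le1$.

Fix a round, and write $\nu=w\nu_0$, $u=\lambda/\nu$, $t=t_w=u^d\sqrt\nu$ and $\Phi=\Phi_d(\lambda\|\nu)=\sum u^d\nu$.
We claim that
\begin{equation}\label{eq:descent}
\Phi\ge\Gamma^{d-1}\quad\Longrightarrow\quad\sum u^dq\nu_0\ge(1+\xi)\Phi.
\end{equation}
Assume $\Phi\ge\Gamma^{d-1}$, so that $\Phi\ge1$.
The pointwise bound on $y$ and the monotonicity of $\Phi_d^{1/(d-1)}$ give
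\[
\ip ty\ge\beta\,\Phi_{d+1/2}(\lambda\|\nu)\ge\beta\,\Phi^{1+\frac1{2(d-1)}}\ge\beta\sqrt\Gamma\,\Phi=(1+4\xi)\Phi.
\]
Since $\Sigma\succeq P_Eyy^\top P_E$, we have $|P_Ey|\le\sqrt s$ pointwise.
With \eqref{eq:use} and $t\ge0$, this gives $\sum t\sqrt s\ge(1+3\xi)\Phi$.

Next we discard the set $\Omega=\{s>W\nu_0\}$.
Since $\sum s\le2$, we have $\nu_0(\Omega)\le2/W$.
By $w\ge\xi$ and Cauchy--Schwarz,
\[
\sum_\Omega t^2\le\xi^{-2d}\sum_\Omega\nu_0(\lambda/\nu_0)^{2d}\le\xi^{-2d}\sqrt{2A/W}=\xi^2/2.
\]
Hence $\sum_\Omega t\sqrt s\le\xi$.
Outside $\Omega$ we have $s\le r\nu_0$, and so
\[
(1+2\xi)\Phi\le\sum u^d\sqrt{\nu\cdot r\nu_0}\le\Big(\Phi\sum u^dr\nu_0\Big)^{1/2}.
\]
Therefore $\sum u^dq\nu_0\ge(1-2\xi)(1+4\xi)\Phi\ge(1+\xi)\Phi$, using $\xi\le1/8$.
This proves \eqref{eq:descent}.

Now let $f(\alpha)=\Phi_d\big(\lambda\,\|\,((1-\alpha)w+\alpha q)\nu_0\big)$ for $\alpha\in[0,1]$.
The weights lie in $[\xi,W]$ and $\Phi_d(\lambda\|\nu_0)\le A$, so $|f'|\le B$ and $|f''|\le B$.
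Thus no round raises $\Phi$ by more than $B\eta=\xi$.
If $\Phi\ge\Gamma^{d-1}$, then \eqref{eq:descent} gives
\[
f'(0)=-(d-1)\Big(\sum u^dq\nu_0-\Phi\Big)\le-\xi,\qquad\text{so}\qquad f(\eta)\le\Phi-\frac{\xi^2}{2B}.
\]
Initially $\Phi\le A$.
So $\Phi$ falls below $\Gamma^{d-1}$ within the allotted rounds, and it never exceeds $\Gamma^{d-1}+\xi$ afterwards.
\end{proof}

\section{Learning Hidden Markov Models}\label{sec:hmm}

\subsection{Removing Rare Hidden States}

Let $\pi_i(h)=\Pr[Z_i=h]$, and fix $\theta\in(0,1)$.
For an interval $J=\{a+1,\dots,b\}$, let $\mathcal G_J$ be the event that $\pi_i(Z_i)\ge\theta$ for all $a\le i\le b$.
For $U,V\subseteq[k]$, define
\[
\lambda_J^{U,V}(x)=\Pr[X_J=x,\ \mathcal G_J,\ Z_a\in U,\ Z_b\in V],\qquad\lambda_J=\lambda_J^{[k],[k]}.
\]
These functions appear only in the analysis.
Let $\sigma_J$ be the reduced state of $\ket{\psi_\mu}$ on $J$.

\begin{lemma}\label{lem:hmm}
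The following hold for every $k$-state HMM.
\begin{itemize}
\item[(i)] $\lambda_{[n]}\le\mu$ and $\sum\lambda_{[n]}\ge1-nk\theta$.
\item[(ii)] If the left child of $J$ ends at position $c$, then
\[
\lambda_J^{U,V}=\sum_{h:\ \pi_c(h)\ge\theta}\frac1{\pi_c(h)}\,\lambda_{J_0}^{U,\{h\}}\otimes\lambda_{J_1}^{\{h\},V}.
\]
In particular, $\lambda_J\le\theta^{-1}\lambda_{J_0}\otimes\lambda_{J_1}$.
\item[(iii)] There is a vector $y$ with $yy^\top\preceq\sigma_J$ and $y\ge\theta\sqrt{\lambda_J}$ pointwise.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a union bound, and part (ii) is the Markov property at time $c$.

For (iii), let $o=(o_-,o_+)$ denote the bits before and after $J$.
Let $\omega(o)=\sqrt{\Pr[o_-]\Pr[o_+]}$, which is a unit vector.
Put $y(x)=\sum_o\sqrt{\mu(x,o)}\,\omega(o)$.
Then $yy^\top\preceq\sigma_J$.
Let $\lambda(x,o)=\Pr[X=(o_-,x,o_+),\ \mathcal G_J]\le\mu(x,o)$.
By the Markov property at times $a$ and $b$,
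\[
\lambda(x,o)=\sum_{h,h'}\lambda_J^{\{h\},\{h'\}}(x)\,\Pr[o_-\mid Z_a=h]\,\Pr[o_+\mid Z_b=h']\le\theta^{-2}\lambda_J(x)\,\omega(o)^2,
\]
where the sum is over states of probability at least $\theta$.
If $\lambda_J(x)>0$, this says that $\omega(o)\ge\theta\sqrt{\lambda(x,o)/\lambda_J(x)}$.
Hence $y(x)\ge\theta\sum_o\lambda(x,o)/\sqrt{\lambda_J(x)}=\theta\sqrt{\lambda_J(x)}$.
\end{proof}

\subsection{The General Case}

\begin{definition}
A \emph{tree model} assigns a classically computed weight $w_J:\{0,1\}^J\to[\xi,W]$ to each internal node $J$.
It defines $\nu_J\equiv1/2$ at the leaves and $\nu_J=w_J\,(\nu_{J_0}\otimes\nu_{J_1})$ elsewhere.
We write $\nu=\nu_{[n]}$, and a bar denotes normalization to mass $1$.
\end{definition}

To sample from $\bar\nu_J$, draw from $\bar\nu_{J_0}\otimes\bar\nu_{J_1}$ and accept with probability $w_J/W$.
So a tree model has a classical generator that evaluates $(2W/\xi)^{O(\log n)}$ weights in expectation.

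\begin{lemma}\label{lem:tv}
Let $\xi\le1/8$.
Suppose $0\le\lambda\le\mu$, $\sum\lambda\ge1-\xi$, $\sum\nu\le1$ and $\Phi_2(\lambda\|\nu)\le(1+4\xi)^2+\xi$.
Then $\norm{\lambda/\sqrt\nu-\sqrt\nu}^2\le13\xi$, and $\TV(\mu,\bar\nu)\le\norm{\mu-\nu}_1\le4\sqrt\xi$.
\end{lemma}

\begin{proof}
The squared norm equals $\Phi_2-2\sum\lambda+\sum\nu\le(1+11\xi)-2(1-\xi)+1=13\xi$.
Cauchy--Schwarz gives $\norm{\lambda-\nu}_1\le\sqrt{13\xi}$, and $\norm{\mu-\lambda}_1\le\xi$.
Finally, $\norm{\nu-\bar\nu}_1=|1-\sum\nu|\le\norm{\mu-\nu}_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\lceil\sqrt{\log_2n}\,\rceil$.
Append zeros so that $n=2^{\ell^2}$.
This increases $n$ at most polynomially, and the padding is removed from the output at the end.
Set
\[
\xi=\frac{\eps^2}{16},\qquad\theta=\frac{\xi}{nk},\qquad N=\Big(\frac3{\theta^3}\Big)^{2^\ell},\qquad d_j=2\cdot4^{\ell-j}\quad(0\le j\le\ell).
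\]
We build a tree model from the leaves upward.
Only nodes at heights $\ell,2\ell,\dots,\ell^2$ get weights other than $1$.
We maintain that every $\nu_J$ has mass at most $1$, and that
\begin{equation}\label{eq:inv}
N_{d_j}(\lambda_J\|\nu_J)\le3/\theta^2\qquad\text{for all $J$ at height $j\ell$.}
\end{equation}
At the leaves the left side is at most $2$.

Let $I$ have height $j\ell$ with $j\ge1$.
Put $d=d_j$ and $\nu_0=\nu_{I_0}\otimes\nu_{I_1}$.
We check the hypotheses of Proposition~\ref{prop:reweight} for $\lambda_I$, $\nu_0$ and $\sigma_I$.

\emph{Moments.}
At a node $J$ with weight $1$, Lemma~\ref{lem:hmm}(ii) gives, for every order $p$,
\[
N_p(\lambda_J\|\nu_J)\le\theta^{-1}N_p(\lambda_{J_0}\|\nu_{J_0})\,N_p(\lambda_{J_1}\|\nu_{J_1}).
\]
So the bound on $N_p/\theta$ at most squares at each such level.
Start from \eqref{eq:inv} and apply this at most $\ell$ times.
Since $4d=d_{j-1}\le d_{j-2}\le\cdots$, we get
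\begin{equation}\label{eq:moments}
N_{4d}(\lambda_J\|\nu_J)\le N\quad\text{for all nodes }J\subsetneq I,\qquad N_{4d}(\lambda_I\|\nu_0)\le N.
\end{equation}
So we may take $A=N^{d_0}$.

\emph{Capturing.}
Given $w$ with values in $[\xi,W]$, temporarily set $w_I=w$.
For $J\subseteq I$, define
\[
\cT_J=\Big\{\nu_J^{1/2-d}\prod_{i=1}^d\lambda_J^{U_i,V_i}\ :\ U_i,V_i\subseteq[k]\Big\},\qquad b_J=(\xi/w_J)^{d-1/2}.
\]
Then $t_w\in\cT_I$.
Since $0\le\lambda_J^{U,V}\le\lambda_J$, each $t\in\cT_J$ satisfies $\norm t^2\le\Phi_{2d}(\lambda_J\|\nu_J)\le(N/\xi)^{2d}$, by \eqref{eq:moments} and $w\ge\xi$.
Expanding each of the $d$ factors by Lemma~\ref{lem:hmm}(ii) puts $t$ in the form \eqref{eq:hier}, with $\sum_j|c_j|\le(k/(\theta\xi))^d$.
So the hierarchy is $S$-bounded for $S=(kN/(\theta\xi))^{d_0}$, and Proposition~\ref{prop:capture} captures $t_w$.

\emph{Coherence.}
Lemma~\ref{lem:hmm}(iii) provides $y$ with $\beta=\theta$.

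Proposition~\ref{prop:reweight} now yields $w_I$ with $\Phi_d(\lambda_I\|\nu_I)\le(9/(4\theta^2))^{d-1}+\xi\le(3/\theta^2)^d$.
This is \eqref{eq:inv}.
At the root we have $d=2$ and the state is pure, so we can instead take $y=\sqrt\mu$ and $\beta=1$.
Lemmas~\ref{lem:hmm}(i) and~\ref{lem:tv} then show that the evaluator $\nu$ and the generator for $\bar\nu$ have error at most $4\sqrt\xi=\eps$.
Halving $\eps$ leaves room to cut off the rejection sampling.

\emph{Cost.}
Both $S$ and $W$ are $(nk/\eps)^{O(8^\ell)}$.
So the total number of rounds, copies and created vectors is $(nk/\eps)^{O(8^\ell\ell^4)}$.

It remains to bound the circuits for the multipliers, which depend on earlier rounds.
Each vector or weight that we create is computed at $x$ from stored coefficients and from the values of earlier vectors and weights at \emph{the same} $x$, restricted to their intervals.
So one straight-line program computes all of them, and its size is polynomial in their number.
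Bit lengths stay polynomial in this number because each $r$ is rounded and $\nu_J\ge(\xi/2)^n$.
The total time is therefore $(nk/\eps)^{O(8^\ell\ell^4)}=\mathsf T(n,k,\eps)$.
The data is accessed only through single-copy Hadamard tests.
\end{proof}

\subsection{Polynomial Time Under a Moment Bound}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Proposition~\ref{prop:reweight} once, with $\lambda=\mu$, $\nu_0\equiv2^{-n}$, $y=\sqrt\mu$, $\beta=1$, $d=2$ and $\xi=\eps^2/16$.
Here $t_w=bz$, where $b=(\xi/w)^{3/2}$ and $z=(\xi\nu_0)^{-3/2}\mu^2$.
The vector $z$ is an MPS of bond dimension at most $k^2$ and norm at most $\xi^{-3/2}A^{1/4}$.
So Proposition~\ref{prop:mps} captures $t_w$ in polynomial time.
There are $\poly(A/\eps)$ rounds, and all weights again share one straight-line program.
Lemma~\ref{lem:tv} bounds the error.
Generation is a single stage of rejection sampling from the uniform distribution.
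\end{proof}

\begin{corollary}\label{cor:promise}
Let $\mathcal D$ have uniform inputs, and let $\phi(x)=\E[(-1)^y\mid x]$.
Suppose that every non-zero Fourier coefficient of $\phi$ has magnitude at least $\vartheta$.
Then the support of $\hat\phi$ can be found in time $\poly(n,1/\vartheta)$ from copies of $\sum_{x,y}\sqrt{\mathcal D(x,y)}\ket{x,y}$.
\end{corollary}

This support is the message of the honest prover in the distributional protocols of \cite[Section 6]{CHINS}, where it is computed from mixture-of-superpositions examples.

\begin{proof}
By Parseval, $\mathcal D(x,y)=2^{-n-1}(1+(-1)^y\phi(x))$ is a sum of at most $1+\vartheta^{-2}$ product functions.
Its density is at most $2$.
Apply Theorem~\ref{thm:poly} with $\eps=\vartheta/8$.
Let $\tilde\phi(x)$ be $2^n(\nu(x,0)-\nu(x,1))$, clipped to $[-1,1]$.
Then $\E_x|\tilde\phi-\phi|\le\vartheta/8$.
So the Fourier coefficients of $\tilde\phi$ have magnitude at least $7\vartheta/8$ on the support of $\hat\phi$, and at most $\vartheta/8$ off it.
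We can evaluate $\tilde\phi$ anywhere, so the Goldreich--Levin algorithm \cite{GL} finds the support.
\end{proof}

\section{Agnostic Learning Under Unknown Marginals}\label{sec:agnostic}

Let $\mathcal D$ have input marginal $\mu$, and let $\phi(x)=\E[(-1)^y\mid x]$.
Draw a Boolean function $f$ by sampling each $f(x)$ independently from the label distribution at $x$.
The \emph{mixture-of-superpositions example} \cite{CHINS} is
\[
\rho_{\mathcal D}=\E_f\ket{\psi_f}\bra{\psi_f},\qquad\ket{\psi_f}=\sum_x\sqrt{\mu(x)}\,\ket{x,f(x)}.
\]
We view classifiers as $\pm1$-valued, and $\clip$ denotes clipping to $[-1,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Measuring the label in the Hadamard basis gives $\ket+$ with probability $1/2$, and then leaves $\ket{\psi_\mu}$.
Run the algorithm of Theorem~\ref{thm:main} with $\xi=\poly(\eps)$ small enough, and write $\lambda=\lambda_{[n]}$.
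By Lemma~\ref{lem:tv} and $\norm{\sqrt\nu-\sqrt\mu}^2\le\norm{\nu-\mu}_1$, we can ensure that
\[
\norm{\nu-\mu}_1,\quad\norm{\sqrt\nu-\sqrt\mu},\quad\norm{\lambda/\sqrt\nu-\sqrt\mu}\ \le\ \zeta:=10^{-6}\eps^4.
\]

\emph{The tests.}
Let $\mathcal A_J$ consist of the entries of the matrix products $\prod_{i\in J}M_i(x_i)$, where the $M_i(\cdot)$ are either all deterministic $k\times k$ transition matrices or all $2\times2$ rotations.
Each such entry is bounded by $1$, and is a sum of at most $k$ tensor products of entries at the children.
Every node of the learned model has $N_2(\lambda_J\|\nu_J)\le N$.
By Lemma~\ref{lem:hmm}(ii), the sets
\[
\cT_J=\{a\,\lambda_J^{U,V}/\sqrt{\nu_J}\ :\ a\in\mathcal A_J,\ U,V\subseteq[k]\}
\]
form a $k^2N/(\theta\xi)$-bounded hierarchy with multipliers $\sqrt{\xi/w_J}$.

Every $c\in\mathcal B$ is a linear combination of elements of $\mathcal A_{[n]}$ with coefficients of $\ell_1$-norm at most $\Lambda=O(k+n\log n)$.
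For branching programs this is immediate.
A halfspace has an integer representation with total weight $Q=2^{O(n\log n)}$ \cite{MTT}.
The indicator of an interval in $\mathbb Z_{4Q}$ has Fourier $\ell_1$-norm $O(\log Q)$.
Sines and cosines of linear forms are entries of products of rotations, which proves the claim.

\emph{One improvement step.}
For a classically computed $h:\{0,1\}^n\to[-1,1]$, let $L(h)=\E_\mu(\phi-h)^2$.
Suppose that $|\E_\mu[c(\phi-h)]|\ge\eps$ for some $c\in\mathcal B$.
The map $K=(\Id\otimes\bra--h\otimes\bra+)/2$ is implementable, and $K\ket{\psi_f}=\sqrt\mu\,((-1)^f-h)/\sqrt8$.
By convexity,
\[
\sigma:=K\rho_{\mathcal D}K^\top\succeq vv^\top,\qquad v=\sqrt\mu\,(\phi-h)/\sqrt8.
\]
Capture $\cT_{[n]}$ with respect to $\sigma$ with $\tau=\eps/(20\Lambda)$, and let $P=P_E$.
The vector $t=c\lambda/\sqrt\nu$ is within $\zeta$ of $c\sqrt\mu$.
So \eqref{eq:use} and linearity give $|\ip t{Pv}|\ge\eps/\sqrt8-\zeta-\eps/20\ge\eps/4$.
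As $\norm t\le2$, it follows that $\ip v{Pv}\ge\norm{Pv}^2\ge\eps^2/64$.

Compute $\Sigma=E\hat CE^\top$ by Lemma~\ref{lem:soft}(iii).
Draw $g=E\hat C^{1/2}z$ for a standard Gaussian vector $z$.
Then $\E\norm g^2\le2$, and $\ip gv$ is a centered Gaussian with standard deviation at least $\ip v{Pv}$.
With probability at least $0.15-0.08=0.07$, both $\ip gv\ge\eps^2/64$ and $\norm g\le5$ hold.
In that case $\ip g{\sqrt\nu(\phi-h)}\ge\sqrt8\,\eps^2/64-10\zeta\ge\eps^2/25$.
Put
\[
h'=\clip\Big(h+\frac{\eps^2}{625}\cdot\frac g{\sqrt\nu}\Big).
\]
Clipping does not increase the distance to $\phi$.
Expanding the square gives $\sum\nu(\phi-h')^2\le\sum\nu(\phi-h)^2-\eps^4/25^3$.
Replacing $\nu$ by $\mu$ on both sides costs at most $8\zeta$.
Hence $L(h')\le L(h)-5\cdot10^{-5}\eps^4$.

If instead $|\E_\mu[\sgn(h)(\phi-h)]|\ge\eps$, then one of the two functions $\clip(h\pm\eps\sgn h)$ lowers $L$ by at least $\eps^2$.

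\emph{Boosting.}
Start with $h=0$.
In each round, form these two candidates and $O(\log(1/(\eps\delta)))$ independent Gaussian candidates.
Differences of $L$ can be estimated from classical examples, which we get by measuring $\rho_{\mathcal D}$.
Estimate them to error $10^{-5}\eps^4$.
Move to a candidate whose estimated gain is at least $4\cdot10^{-5}\eps^4$, and stop if there is none.
This takes $O(\eps^{-4})$ rounds, and all functions again share one straight-line program.

With high probability, the final $h$ has $|\E_\mu[c(\phi-h)]|<\eps$ for all $c\in\mathcal B\cup\{\sgn h\}$.
Then, for every $c\in\mathcal B$,
\[
\E_\mu[\phi\sgn h]\ge\E_\mu|h|-\eps\ge\E_\mu[hc]-\eps\ge\E_\mu[\phi c]-2\eps.
\]
The error of a classifier $c$ is $(1-\E_\mu[\phi c])/2$.
So $\sgn h$ has error at most $\mathrm{opt}_{\mathcal D}(\mathcal B)+\eps$.
\end{proof}

\section{Classical Verification of Quantum Distribution Learning}\label{sec:verify}

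The verifier will check the log-likelihood of the proposed model.
This is sound only if the model is correctly normalized, and the tree form lets the verifier compute the normalization itself.

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Pad as before, which does not change the entropy $H(\mu)$.
Let $H(\mu)\in[H_-,H_+]$ with $H_+-H_-\le\eps^2$, and put $\gamma=\eps^4/(1000n)$.
\begin{enumerate}
\item The prover runs the algorithm of Theorem~\ref{thm:main} with error $\gamma$, and sends the circuits for the weights $w_J$.
\item The verifier rejects circuits that exceed the honest size bound, and clips their outputs to the honest range $[\xi,W]$. Any remaining message thus defines a tree model, and a distribution $p=(1-\gamma)\bar\nu+\gamma2^{-n}$.
\item The verifier estimates $\E_\mu\ln(1/p)$ to error $\eps^2/4$. If the estimate is at most $H_++\eps^2/2$, it outputs $p$ together with its generator and approximate evaluator. Otherwise it rejects.
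\end{enumerate}

For Step 3, note that $\sum\nu=\prod_J\E_{\bar\nu_{J_0}\otimes\bar\nu_{J_1}}[w_J]$, with the product over internal nodes.
Each factor lies in $[\xi,W]$ and can be estimated with the generator, without any data.
So the verifier can evaluate $\ln p$ to error $\eps^2/8$ everywhere.
Since $0\le\ln(1/p)\le n+\ln(1/\gamma)$, Hoeffding's inequality shows that $\poly(n,1/\eps)$ samples of $\mu$ suffice.
We condition on these estimates being accurate, and use the identity $\E_\mu\ln(1/p)=H(\mu)+\mathrm{KL}(\mu\|p)$.

\emph{Soundness.}
If the verifier accepts, then $\mathrm{KL}(\mu\|p)\le H_+-H_-+3\eps^2/4\le2\eps^2$.
Pinsker's inequality gives $\TV(\mu,p)\le\eps$.

\emph{Completeness.}
For the honest prover, $\TV(\mu,p)\le2\gamma$.
Wherever $\mu>p$, we have $\mu\ln(\mu/p)\le(\mu-p)(1+\ln(\mu/p))$.
So $\mathrm{KL}(\mu\|p)\le2\gamma(1+n+\ln(1/\gamma))\le\eps^2/4$, and the verifier accepts.

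Both parties run in time $\mathsf T(n,k,\eps)$.
Under the moment bound, the prover uses Theorem~\ref{thm:poly} and sends a single weight with polynomially bounded range.
Every step then takes polynomial time.
\end{proof}

\begin{remark}
Soundness uses only the lower bound $H(\mu)\ge H_-$, and not that $\mu$ is an HMM.
Some promise is needed, by the simulation argument of \cite{MS,CHINS,CEHINS}.
Without one, a quantum algorithm could run the verifier on unknown samples while simulating the honest prover for the uniform distribution.
This would distinguish noisy parities from uniform samples in essentially the running time of the protocol.
\end{remark}

\appendix
\section{An Obstacle to Direct Tomography}\label{app:barrier}

One might hope to prove a subexponential bound by showing that $\ket{\psi_\mu}$ is close to an MPS of subexponential bond dimension.
This would give a superpolynomial average-case lower bound for DNFs of parities \cite{CS} against the inner product function.
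We are not aware of a proof of such a bound.

\begin{proposition}
Suppose that, for every $k$-state HMM on $2m$ bits, the $2^m\times2^m$ matrix $\sqrt\mu$ is within Euclidean distance $\eps$ of a matrix of rank $2^{(mk/\eps)^{o(1)}}$.
Then, for large $m$, no polynomial-size DNF of parities agrees with the inner product modulo $2$ on two thirds of the inputs.
\end{proposition}

\begin{proof}
Take a DNF of parities with $s=\poly(m)$ terms, each of which is an affine subspace.
Deleting the terms of codimension above $\log_2(100s)$ changes at most $1\%$ of its values.
Let $F(x)$ count the remaining terms that $x$ satisfies.
We may assume $F\not\equiv0$.
The uniform distribution on an affine subspace of codimension $c$ is a $2^c$-state HMM, whose state is the partial syndrome.
So $F$ and $F+10^{-4}$ are proportional to HMMs with $\poly(s)$ states.

The function $100(\sqrt{F+10^{-4}}-\sqrt F)$ equals $1$ where $F=0$, and lies in $[0,1/200]$ elsewhere.
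Apply the hypothesis to both HMMs with $\eps=1/\poly(s)$.
It follows that the indicator of $F=0$ is within root-mean-square distance $1/100$ of a matrix of rank $r=2^{m^{o(1)}}$.
The $\pm1$ inner product matrix has operator norm $2^{m/2}$, so its correlation with that matrix is $O(\sqrt{r/2^m})=o(1)$.
Hence the DNF, as a $\pm1$-valued function, has correlation at most $0.04+o(1)<1/3$ with the inner product.
\end{proof}

\end{document}
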